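\documentclass[11pt]{extarticle}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amsthm, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\CPG}{\hat{\nabla}^{\mu,\psi}J(\theta)}

\title{A Scalar Proof of the Compatible Policy Gradient Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A deterministic actor can be trained from the values of its critic at randomly perturbed actions. Saglam and Kalogerias bounded the bias of this update by the critic's root-mean-square error and a smoothing term, using a chain of vector inequalities applied state by state. We give a shorter, self-contained proof. Along any fixed direction in parameter space, the critic's contribution to the bias is the expected product of two real random variables, so one Cauchy--Schwarz inequality bounds it. The proof recovers both parts of the theorem under the same assumptions, and it removes the square root of the action dimension from the critic term. The resulting coefficient of that term is optimal.
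\end{abstract}

\section{Introduction}
\label{sec:intro}
Many reinforcement learning methods for continuous control pair an \emph{actor}, which selects actions, with a \emph{critic}, which estimates their value. The \emph{deterministic policy gradient} (DPG) \cite{dpg} moves the actor along the derivative of the critic with respect to the action. A critic is usually fitted to values, however, and a good fit in value can have a poor derivative.

Saglam and Kalogerias \cite{cpg} replace this derivative by a finite difference in a Gaussian direction and call the result the \emph{Compatible Policy Gradient} (CPG). Their main theorem shows that accuracy in value is then enough. With $p$-dimensional actions, perturbation scale $\mu$, critic error $\varepsilon$ and a $G$-smooth action-value function, the bias is at most a constant times $\sqrt{p}\,(\varepsilon/\mu+G\mu)$. The theorem also contains a more general bound that does not assume smoothness.

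In this paper, we prove both bounds by fixing a direction in parameter space before making any estimate. The bias in that direction satisfies an exact scalar identity, and each of its two terms is bounded in one step. No estimate of the critic's error at an individual state is needed. We also prove the two facts about Gaussian smoothing that \cite{cpg} quotes, so no estimate is imported.

The original proof is already elementary, and our tools are classical. The gain is a proof with fewer steps, which also avoids the step that costs a dimension factor: it yields $\varepsilon/\mu+G\mu\sqrt{p}$. Examples show that the first coefficient is optimal and that the second is asymptotically optimal as $p$ grows.

\section{Related Work}
\label{sec:related}
Silver et al.\ \cite{dpg} established the DPG formula and gave conditions under which a critic reproduces it exactly. Nachum et al.\ \cite{nachum} used Gaussian-smoothed action values to train Gaussian policies, and Na and Lee \cite{softdpg} place the smoothing inside the Bellman equation. The direct predecessor of the CPG theorem is due to Kumar et al.\ \cite[Theorem 1]{zdpg}, who obtain the smoothing term when the action-value function is exact. For an inexact critic, the only proof of the CPG theorem that we know is the original one \cite[Appendix A.3]{cpg}.

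In zeroth-order optimization, the same estimator is applied to a single function \cite{nesterov}. If that function is observed with uniform error $\epsilon_f$, Berahas et al.\ \cite[Eq.\ (2.10)]{bccs} prove the bias bound $\sqrt{p}\,(\epsilon_f/\mu+G\mu)$. The recent survey of Berahas, Cao and Scheinberg \cite[Section 4.4]{bcs} uses Cauchy--Schwarz to obtain $Gh+\sqrt{p}\,\epsilon_f/h$ in its own scaling of the step $h$. At $h=\mu\sqrt{p}$ this has the same form as our bound, so we claim no novelty for that form in the case of a single function. These statements assume a uniform error bound, whereas the CPG theorem assumes only a mean-square bound over states and actions jointly. Like these works and \cite{cpg}, we separate the evaluation error from the smoothing error.

The idea of testing a smoothed gradient against a unit vector is also known. Salman et al.\ \cite[Lemma 1]{salman} use it to obtain a dimension-free Lipschitz constant for smoothed classifiers. Applying Cauchy--Schwarz against a score function is the argument behind the Cram\'er--Rao inequality and the lower variance bounds of Cacoullos \cite{cacoullos}. Our contribution is to apply this argument in the actor's parameter space, under the joint law of the state and the perturbation, where it handles the Jacobian, the perturbation and the state average together.

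\section{Technical Preliminaries}
\label{sec:prelim}
We work in the setting of \cite{cpg}. A Markov decision process has state space $\mathcal{S}$, action space $\R^p$, bounded rewards and discount factor $\gamma\in(0,1)$. The policy $\pi_\theta:\mathcal{S}\to\R^p$ has parameter $\theta\in\Theta\subseteq\R^d$, and its transposed Jacobian $\nabla_\theta\pi_\theta(s)$ is a $d\times p$ matrix. We fix an arbitrary $\theta$ and write $Q\coloneqq Q^{\pi_\theta}$ for the action-value function, which is bounded because the rewards are.

As in \cite{cpg}, we assume the regularity under which the expected return $J$ obeys the DPG formula \cite{dpg},
\begin{equation}
\label{eq:dpg}
\nabla J(\theta)=\frac{1}{1-\gamma}\,\E_s\big[\nabla_\theta\pi_\theta(s)\,\nabla_aQ(s,\pi_\theta(s))\big],
\end{equation}
where $s$ follows the normalized discounted state distribution of $\pi_\theta$.

The perturbation $\bu\sim\mathcal{N}(0,I_p)$ is independent of $s$, and $\E$ stands for $\E_s\E_{\bu}$. All functions are measurable. Vectors carry the Euclidean norm and matrices the operator norm; a bound on the Frobenius norm therefore also suffices below. A function is \emph{$G$-smooth} if its gradient is $G$-Lipschitz.

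\section{Compatible Policy Gradient Along One Direction}
\label{sec:main}

\subsection{Problem Statement}
\label{sec:problem}
Fix $\mu>0$ and a critic $Q_\psi$, and abbreviate $a=\pi_\theta(s)$. The CPG is
\begin{equation}
\label{eq:cpg}
\CPG\coloneqq\frac{1}{1-\gamma}\,\E\bigg[\nabla_\theta\pi_\theta(s)\,\frac{Q_\psi(s,a+\mu\bu)-Q_\psi(s,a)}{\mu}\,\bu\bigg].
\end{equation}
Let $Q_\mu(s,x)\coloneqq\E_{\bu}[Q(s,x+\mu\bu)]$. The \emph{critic error} and the \emph{smoothing error} are
\begin{equation*}
\delta\coloneqq Q_\psi(s,a+\mu\bu)-Q(s,a+\mu\bu),
\qquad
b(s)\coloneqq\nabla_aQ_\mu(s,a)-\nabla_aQ(s,a).
\end{equation*}
The number $\varepsilon\coloneqq\sqrt{\E[\delta^2]}$ is the \emph{perturbation representation error} $\varepsilon^{\pi_\theta}_{\mu,\psi}$ of \cite{cpg}. In this notation, \cite[Theorem 1]{cpg} states that a uniform bound $\Vert\nabla_\theta\pi_\theta(s)\Vert\le B$ implies
\begin{equation}
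\label{eq:old1}
\Vert\CPG-\nabla J(\theta)\Vert\le\frac{B}{1-\gamma}\bigg[\frac{\varepsilon}{\mu}\sqrt{p}+\E_s\Vert b(s)\Vert\bigg]
\end{equation}
and, when $Q(s,\cdot)$ is $G$-smooth for every $s$,
\begin{equation}
\label{eq:old2}
\Vert\CPG-\nabla J(\theta)\Vert\le\frac{B\sqrt{p}}{1-\gamma}\bigg[\frac{\varepsilon}{\mu}+G\mu\bigg].
\end{equation}

The original proof of \eqref{eq:old1} makes five successive estimates. It \textit{(i)} moves the norm inside the state average by Jensen's inequality, \textit{(ii)} extracts the Jacobian, \textit{(iii)} applies the triangle inequality at each state, \textit{(iv)} applies a vector-valued Cauchy--Schwarz inequality at each state, and \textit{(v)} uses Jensen's inequality again to move the state average under a square root. The last step is needed only because the first one separated the states. Our aim is to keep them together.

\subsection{The Scalar Argument}
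\label{sec:scalar}
Since the theorem involves $\nabla_aQ_\mu$, we need the two standard formulas for the gradient of a Gaussian convolution \cite{stein,nesterov,bccs}. The original proof relies on the same facts; Appendix \ref{app:prop} derives them.

\begin{proposition}
\label{prop:smoothing}
Suppose $f:\R^p\to\R$ is bounded, and set $f_\mu(x)\coloneqq\E_{\bu}[f(x+\mu\bu)]$. For all $x\in\R^p$:
\begin{enumerate}
\item[(i)] $f_\mu$ is differentiable at $x$, with $\nabla f_\mu(x)=\mu^{-1}\E_{\bu}[f(x+\mu\bu)\,\bu]$.
\item[(ii)] If $f$ is $G$-smooth, then $\nabla f_\mu(x)=\E_{\bu}[\nabla f(x+\mu\bu)]$ and $\Vert\nabla f_\mu(x)-\nabla f(x)\Vert\le G\mu\sqrt{p}$.
\end{enumerate}
\end{proposition}

Our main result is the following, proved in Appendix \ref{app:thm}.

\begin{theorem}[Compatible Policy Gradient]
\label{thm:main}
Suppose $\Vert\nabla_\theta\pi_\theta(s)\Vert\le B$ for all $s$. For any $\mu>0$ and any critic $Q_\psi$,
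\begin{equation}
\label{eq:new1}
\Vert\CPG-\nabla J(\theta)\Vert\le\frac{B}{1-\gamma}\bigg[\frac{\varepsilon}{\mu}+\E_s\Vert b(s)\Vert\bigg].
\end{equation}
If moreover $Q(s,\cdot)$ is $G$-smooth for every $s$, then
\begin{equation}
\label{eq:new2}
\Vert\CPG-\nabla J(\theta)\Vert\le\frac{B}{1-\gamma}\bigg[\frac{\varepsilon}{\mu}+G\mu\sqrt{p}\bigg].
\end{equation}
\end{theorem}

Since $p\ge1$ and $\theta$ is arbitrary, Theorem \ref{thm:main} contains both \eqref{eq:old1} and \eqref{eq:old2}.

The idea is that moving the parameter in a unit direction $v$ moves the action in the direction $w=\nabla_\theta\pi_\theta(s)^\top v$. The critic error therefore enters the $v$-component of the update only through its product with the real random variable $Z=\langle w,\bu\rangle$. This variable is $\mu$ times the score, in direction $v$, of the Gaussian policy $\mathcal{N}(\pi_\theta(s),\mu^2I_p)$. Its second moment is at most $B^2$, so $\E[\delta Z]\le\varepsilon B$.

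Steps \textit{(i)}, \textit{(iii)} and \textit{(v)} of the original proof thus disappear, and step \textit{(iv)} becomes a single scalar inequality. The improved constant has the same source. Step \textit{(iv)} pays $\E\Vert\bu\Vert^2=p$ for all coordinates of the perturbation, while $Z$ involves just one direction at each state.

\subsection{Off-Policy State Distributions}
It is noted in \cite{cpg} that the argument there allows any state distribution, such as that of a replay buffer. The same is true here, since the proof uses no property of the law of $s$. In both cases, $\nabla J(\theta)$ must then be read as the right side of \eqref{eq:dpg} under the chosen law. The proof also covers the one-point version of \eqref{eq:cpg}, in which the baseline $Q_\psi(s,a)$ is omitted.

\section{Examples}
\label{sec:examples}
This section shows how little the short proof loses. It plays no part in the proof of Theorem \ref{thm:main}.

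\subsection{Setup}
Let the states be independent and uniform on $[0,1]$, whatever the actions. Take a bounded smooth reward $f(x)$ that depends only on the action $x$, and the policy $\pi_\theta(s)=B\theta$ with $\theta\in\R^p$. Then $Q(s,\cdot)$ equals $f$ up to a constant. At $\theta=0$, choose the critic $Q_\psi(s,x)=Q(s,x)+\varepsilon x_1/\mu$ for a given $\varepsilon\ge0$. Its error is $\delta=\varepsilon u_1$, whose root mean square is $\varepsilon$. By \eqref{eq:dpg}, \eqref{eq:cpg} and Proposition \ref{prop:smoothing},
\begin{equation}
\label{eq:example}
\hat{\nabla}^{\mu,\psi}J(0)-\nabla J(0)=\frac{B}{1-\gamma}\bigg[\frac{\varepsilon}{\mu}\,e_1+\E_{\bu}[\nabla f(\mu\bu)]-\nabla f(0)\bigg].
\end{equation}

\subsection{Results}
\paragraph{Critic Term} With $f=0$ and $G=0$, equation \eqref{eq:example} gives equality in both \eqref{eq:new1} and \eqref{eq:new2}. Hence the coefficient of $\varepsilon/\mu$ is optimal in every dimension.

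\paragraph{Smoothing Term} For $p\ge2$, Appendix \ref{app:example} constructs bounded $G$-smooth rewards $f_M$ with
\begin{equation}
\label{eq:lower}
\lim_{M\to\infty}\Big(\E_{\bu}[\partial_1f_M(\mu\bu)]-\partial_1f_M(0)\Big)\ge G\mu\,\E\Vert(u_2,\dots,u_p)\Vert.
\end{equation}
The right side is $(1-o(1))\,G\mu\sqrt{p}$ as $p\to\infty$. By the first coordinate of \eqref{eq:example}, the factor $\sqrt{p}$ in \eqref{eq:new2} cannot be replaced by $c\sqrt{p}$ for any absolute constant $c<1$.

\section{Conclusions and Future Work}
The CPG theorem follows from one scalar identity and the Cauchy--Schwarz inequality. This proof also separates the roles of the two errors: the action dimension multiplies the worst-case smoothing error, but it does not multiply the critic error.

\paragraph{Future Work} Like the original theorem, ours concerns the expected update. A convergence analysis would also have to control the variance of minibatch updates and the error $\varepsilon$ achieved by temporal difference learning. We address neither question here.

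\appendix

\section{Supporting Details for Section \ref{sec:main}}

\subsection{Proof of Proposition \ref{prop:smoothing}}
\label{app:prop}
\textit{(i)} Shifting the Gaussian density by $h\in\R^p$ gives
\begin{equation*}
f_\mu(x+\mu h)=\E_{\bu}\big[f(x+\mu\bu)\,e^{\langle h,\bu\rangle-\Vert h\Vert^2/2}\big].
\end{equation*}
Differentiate at $h=0$. This may be done under the expectation because, for $\Vert h\Vert\le1$, the $h$-gradient of the integrand is dominated by the integrable function $\sup|f|\,(1+\Vert\bu\Vert)\,e^{\Vert\bu\Vert}$.

\medskip\noindent
\textit{(ii)} By the mean value theorem, $|f(y+h)-f(y)-\langle\nabla f(y),h\rangle|\le G\Vert h\Vert^2$ for all $y$ and $h$. Since $\nabla f$ grows at most linearly, we may average over $y=x+\mu\bu$, which gives $\nabla f_\mu(x)=\E_{\bu}[\nabla f(x+\mu\bu)]$. This vector is within $G\mu\,\E\Vert\bu\Vert\le G\mu\sqrt{p}$ of $\nabla f(x)$. \qed

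\subsection{Proof of Theorem \ref{thm:main}}
\label{app:thm}
We may assume $\varepsilon<\infty$. Fix a unit vector $v\in\R^d$, and put
\begin{equation*}
w\coloneqq\nabla_\theta\pi_\theta(s)^\top v,\qquad Z\coloneqq\langle w,\bu\rangle.
\end{equation*}
Then $\Vert w\Vert\le B$. As $w$ is independent of $\bu$, we also have $\E[Z^2]=\E_s\Vert w\Vert^2\le B^2$.

In \eqref{eq:cpg}, write $Q_\psi(s,a+\mu\bu)=\delta+Q(s,a+\mu\bu)$ and average over $\bu$. The baseline $Q_\psi(s,a)$ drops out because $\E[\bu]=0$, and the term containing $Q$ becomes $\nabla_aQ_\mu(s,a)$ by Proposition \ref{prop:smoothing}\textit{(i)}. Subtracting \eqref{eq:dpg} and pairing with $v$, we obtain
\begin{equation*}
\boxed{\;
(1-\gamma)\,\big\langle v,\CPG-\nabla J(\theta)\big\rangle
=\frac{\E[\delta Z]}{\mu}+\E_s\langle w,b(s)\rangle
\le\frac{\varepsilon B}{\mu}+B\,\E_s\Vert b(s)\Vert,
\;}
\end{equation*}
using $\E[\delta Z]\le\sqrt{\E[\delta^2]\,\E[Z^2]}$ and $\Vert w\Vert\le B$. The supremum over $v$ gives \eqref{eq:new1}. In the smooth case, $\Vert b(s)\Vert\le G\mu\sqrt{p}$ by Proposition \ref{prop:smoothing}\textit{(ii)}, which gives \eqref{eq:new2}. \qed

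\section{Details of the Examples}
\label{app:example}
For $M>0$, define
\begin{equation*}
\phi(z)\coloneqq G\int_0^z\min\{|\xi|,(M-|\xi|)_+\}\,\mathrm{d}\xi,
\qquad
F(t,r)\coloneqq\frac{\phi(t+r)+\phi(t-r)}{2},
\end{equation*}
and let $f_M(t,y)\coloneqq F(t,\Vert y\Vert)$ for $(t,y)\in\R\times\R^{p-1}$. The function $\phi$ is bounded and $G$-smooth, so $f_M$ is bounded.

\paragraph{Smoothness} In the orthonormal coordinates $(t\pm r)/\sqrt2$, the function $F$ is a sum of two $G$-smooth functions of separate variables. It is therefore $G$-smooth on $\R^2$. It is also even in $r$, so $\partial_rF(t,0)=0$. Hence $f_M$ is differentiable everywhere, and
\begin{equation*}
\nabla f_M(t,rn)=\big(\partial_tF(t,r),\,\partial_rF(t,r)\,n\big)
\end{equation*}
for $r\ge0$ and any unit vector $n$. For $x=(t,rn)$ and $x'=(t',r'n')$, both sides of
\begin{equation*}
\Vert\nabla f_M(x)-\nabla f_M(x')\Vert^2\le G^2\Vert x-x'\Vert^2
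\end{equation*}
are affine in $\langle n,n'\rangle\in[-1,1]$. At the endpoints $\pm1$, the inequality is the $G$-smoothness of $F$ between $(t,r)$ and $(t',\pm r')$. It therefore holds throughout, and $f_M$ is $G$-smooth.

\paragraph{Bias} We have $\partial_1f_M(0)=\phi'(0)=0$. As $M\to\infty$, the nonnegative function $\partial_1f_M(t,y)$ increases to
\begin{equation*}
\frac{G}{2}\Big(\big|t+\Vert y\Vert\big|+\big|t-\Vert y\Vert\big|\Big)\ge G\Vert y\Vert.
\end{equation*}
Monotone convergence now gives \eqref{eq:lower}.

\end{document}
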